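\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\ext}{\mathcal E}
\newcommand{\inte}{\mathcal I}
\newcommand{\CL}{\mathcal C}
\newcommand{\DM}{\mathrm{DM}}

\begin{document}
\begin{frontmatter}

\title{Removing sets of concepts from a concept lattice\\ and the cost of local congruences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In formal concept analysis, a local congruence applied after an attribute reduction removes a set of concepts from the reduced lattice. Arag\'on, Medina and Ram\'irez-Poussa showed how to modify the context when one concept is removed. We treat an arbitrary set of concepts and construct a context for the Dedekind--MacNeille completion of what remains. Among the contexts in which the remaining concepts keep their remaining objects and attributes, it deletes the fewest objects and attributes and also inserts the fewest. For a finite context and a listed set of concepts, it is computed in polynomial time. If the context has $n\geq3$ objects and at most $k$ concepts are removed, we determine the worst-case number of inserted objects exactly for $k\leq n$, and up to an absolute constant factor for every $k$. When the removed set is given implicitly by the least local congruence of an attribute reduction, deleting just two attributes can force exponentially many new ones, and deciding whether the quotient is trivial is PSPACE-complete.
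\end{abstract}

\end{frontmatter}

\section{Introduction}

A simplified model of a dataset is easier to interpret when the simplification can be traced back to the data. In Formal Concept Analysis (FCA)~\cite{GW}, the data form a context and the model is its concept lattice. The question is then which change of the context accounts for a given simplification of the lattice.

Deleting attributes partitions the concept lattice into classes that need not be sublattices~\cite{AMRid}. Local congruences, whose classes are convex sublattices, were proposed in~\cite{AMRweak} to repair this defect. They merge classes, and so they remove further concepts from the reduced lattice. The main theorem of Arag\'on, Medina and Ram\'irez-Poussa~\cite[Theorem~27]{AMR} describes the removal of one concept $C$ from a concept lattice $L$. Under chain conditions, it gives a modified context whose lattice is the Dedekind--MacNeille completion of $L\setminus\{C\}$. For several concepts, those authors propose to iterate the construction. No bound on the size of the final context or on the cost is given, and iteration can change more objects than necessary (Example~\ref{ex:cube}).

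Other special removals are known. In a clarified context, a doubly irreducible concept is removed by erasing one incidence~\cite[Proposition~53]{GW}. Felde and Koyda~\cite{FK} extended this to certain intervals whose complement is a sublattice. Adaricheva and Ninesling~\cite{AN} updated implicational bases after the removal of one meet-irreducible closed set. Koyda and Stumme~\cite{KS} studied partitions into intervals, with a different ordering of the quotient from the one used here.

This paper extends the theorem of~\cite{AMR} to any set $S$ of concepts. Some context for the completion of $P=L\setminus S$ always exists, namely $(P,P,\geq)$. What matters is how close to the original context one can stay, and at what cost. We prove the following.
\begin{itemize}
\item Among the contexts that preserve the descriptions of the remaining concepts, a single one minimizes the numbers of deleted objects, deleted attributes, inserted objects and inserted attributes (Theorem~\ref{th:main}). No chain condition is needed. For finite contexts it is computable in time polynomial in $|S|$ and the size of the context. It may alter incidences between generators of removed concepts. If this is forbidden, minimizing the total number of deletions and insertions is NP-hard (Proposition~\ref{prop:np}).
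\item With $n\geq 3$ objects and $|S|\leq k\leq n$, the worst-case number of inserted objects is exactly $kn-\binom{k+1}{2}$. For all larger $k$ we find it up to an absolute constant factor (Theorem~\ref{th:size}).
\item For the least local congruence of a reduction that deletes two attributes from a set $A$, the quotient may need $2^{(1-\varepsilon)|A|}$ attributes (Theorem~\ref{th:exp}). Deciding whether it has only one element is PSPACE-complete (Theorem~\ref{th:pspace}).
\end{itemize}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:remove} deals with the removal of a set of concepts, and Section~\ref{sec:lc} with the least local congruence. Section~\ref{sec:con} contains the conclusions and some open questions.

\section{Preliminaries}\label{sec:pre}

We collect the facts that will be used about contexts, lattices and local congruences, in this order.

\subsection{Formal concept analysis}

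A \emph{context} $(A,B,R)$ consists of a set $A$ of attributes, a set $B$ of objects and a relation $R\subseteq A\times B$. Its concept lattice, ordered by inclusion of extents, is $\CL(A,B,R)$. The extent and intent of a concept $x$ are $\ext(x)$ and $\inte(x)$. We write $\gamma(b)$ and $\mu(a)$ for the concepts generated by an object $b$ and an attribute $a$. Thus $b\in\ext(x)$ means $\gamma(b)\leq x$, and $a\in\inte(x)$ means $x\leq\mu(a)$. The \emph{contranominal scale} $(B,B,\neq)$ has every subset of $B$ as an extent, and we identify its lattice with $2^B$.

\begin{theorem}[Basic theorem of FCA~\cite{GW}]\label{th:basic}
Let $M$ be a complete lattice. Suppose that $\gamma'\colon B'\to M$ has join-dense image, that $\mu'\colon A'\to M$ has meet-dense image, and that $aR'b$ if and only if $\gamma'(b)\leq\mu'(a)$. Then
\[
x\mapsto\big(\{b\mid\gamma'(b)\leq x\},\{a\mid x\leq\mu'(a)\}\big)
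\]
is an isomorphism $M\to\CL(A',B',R')$. Every isomorphism from $M$ onto a concept lattice arises in this way.
\end{theorem}

\subsection{Lattice theory}

The \emph{Dedekind--MacNeille completion} $\DM(P)$ of a poset $P$ is a complete lattice in which $P$ is both join-dense and meet-dense. Suprema and infima that exist in $P$ are preserved in $\DM(P)$. A subset of a finite lattice $M$ is join-dense if and only if it contains the set $\mathcal J(M)$ of join-irreducible elements, and dually~\cite{DP}.

We also use the LYM inequality~\cite{Lu}: an antichain $\mathcal A$ of subsets of an $n$-element set satisfies $\sum_{X\in\mathcal A}\binom{n}{|X|}^{-1}\leq1$.

\subsection{Local congruences}\label{sec:prelc}

Let $(A,B,R)$ be finite, with concept lattice $L$. For $D\subseteq A$, let $L_D$ be the lattice of the \emph{reduced context} $(D,B,R_{|D\times B})$. Let $c\colon L\to L_D$ send $z$ to the concept with intent $\inte(z)\cap D$, and let $\rho_D$ be the kernel of $c$. For $x\in L_D$, let $\hat x\in L$ be the concept with the same extent. Then $c(\hat x)=x$, and $z\leq\hat x$ if and only if $c(z)\leq x$.

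A \emph{local congruence} is an equivalence relation whose classes are convex sublattices. On a finite lattice, this is the same as a partition into intervals. Local congruences are closed under intersection, so there is a least one containing $\rho_D$, which we denote by $\delta_D$.

Following~\cite{AMR}, we order the quotient $L/\delta$ by making the class of the bottom $\bot$ the least element and comparing the other classes by their maxima. If $\delta\supseteq\rho_D$, each such maximum has the form $\hat x$. Hence $L/\delta$ is isomorphic to the following subposet of $L_D$:
\[
P_\delta=\{c(\bot)\}\cup\{c(\max I)\mid I\in L/\delta,\ \bot\notin I\}.
\]

\section{Impact of removing a set of concepts}\label{sec:remove}

In this section $(A,B,R)$ is any context, $L$ is its concept lattice, $S\subseteq L$ is any subset, and
\[
P=L\setminus S,\qquad M=\DM(P).
\]
We first construct the modified context and then study its size.

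\subsection{The closest context}

To compare a new context with the original one, we require the objects and attributes that they share to keep their meaning.

\begin{definition}\label{def:real}
A \emph{realization} of $P$ is a context $(A',B',R')$ for which there is an isomorphism $\varphi\colon M\to\CL(A',B',R')$ such that, for all $p\in P$,
\[
\ext(\varphi(p))\cap B=\ext(p)\cap B',\qquad \inte(\varphi(p))\cap A=\inte(p)\cap A'.
\]
\end{definition}

The modifications considered in~\cite{AMR} are of this kind: they preserve either the intents or the extents of the remaining concepts, and they do not alter the incidences between remaining objects and attributes.

For $b\in B$ and $a\in A$ define, with the meet and the join taken in $M$,
\[
\gamma^*(b)=\bigwedge\{p\in P\mid \gamma(b)\leq p\},\qquad
\mu^*(a)=\bigvee\{p\in P\mid p\leq\mu(a)\}.
\]
Let $B_0$ be the set of objects $b$ such that
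\begin{equation}\label{eq:keep}
\gamma^*(b)\leq p\iff\gamma(b)\leq p\qquad\text{for all }p\in P,
\end{equation}
and define $A_0\subseteq A$ dually. Choose $N\subseteq M$ of least cardinality such that $\gamma^*(B_0)\cup N$ is join-dense, and $N'\subseteq M$ of least cardinality such that $\mu^*(A_0)\cup N'$ is meet-dense. If $L$ is finite, the choice is unique: $N=\mathcal J(M)\setminus\gamma^*(B_0)$, and dually.

Regard the elements of $N$ as new objects and those of $N'$ as new attributes, and extend $\gamma^*$ and $\mu^*$ to them by the identity. Put
\[
B^*=B_0\sqcup N,\qquad A^*=A_0\sqcup N',\qquad aR^*b\iff\gamma^*(b)\leq\mu^*(a).
\]

The next lemma will allow us to compute this context without constructing $L$ or $M$.

\begin{lemma}\label{lem:dense}
Suppose that $S$ is finite, and put
\begin{align*}
G&=P\cap\big(\gamma(B)\cup\{s\vee\gamma(b)\mid s\in S,\ b\in B\}\big),\\
H&=P\cap\big(\mu(A)\cup\{s\wedge\mu(a)\mid s\in S,\ a\in A\}\big).
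\end{align*}
Every $p\in P$ is the join of the elements of $G$ below it and the meet of the elements of $H$ above it, both in $L$ and in $M$. In particular, $M\cong\CL(H,G,\geq)$.
\end{lemma}
\begin{proof}
Let $b\in\ext(p)$. We find $g\in G$ with $\gamma(b)\leq g\leq p$. If $\gamma(b)\in P$, take $g=\gamma(b)$. Otherwise let $s$ be maximal in $S\cap[\gamma(b),p]$. Since $s<p$, there is $b'\in\ext(p)\setminus\ext(s)$. Then $g=s\vee\gamma(b')$ satisfies $s<g\leq p$, so it lies in $P$ and hence in $G$.

As $p=\bigvee\gamma(\ext(p))$, the assertion on joins holds in $L$. A join in $L$ that belongs to $P$ is also the join in $P$, and so in $M$. Meets are dual. The last assertion follows from Theorem~\ref{th:basic}.\qed
\end{proof}

\begin{theorem}\label{th:main}
For every context $(A,B,R)$ and every set $S$ of its concepts,
\[
\DM(\CL(A,B,R)\setminus S)\cong\CL(A^*,B^*,R^*).
\]
Moreover, the following hold.
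\begin{enumerate}
\item[(i)] $(A^*,B^*,R^*)$ is a realization of $P$.
\item[(ii)] Every realization $(A',B',R')$ of $P$ satisfies
\[
B'\cap B\subseteq B_0,\quad A'\cap A\subseteq A_0,\quad |B'\setminus B|\geq|N|,\quad |A'\setminus A|\geq|N'|,
\]
and $R'$ agrees with $R^*$ on $(A'\cap A)\times(B'\cap B)$.
\item[(iii)] If $\gamma(b)\notin S$ then $b\in B_0$, and if $\mu(a)\notin S$ then $a\in A_0$. The relations $R$ and $R^*$ can differ at $(a,b)\in A_0\times B_0$ only if both $\mu(a)$ and $\gamma(b)$ belong to $S$.
\item[(iv)] If the context is finite and $S$ is given as a list, then $(A^*,B^*,R^*)$ can be computed in time polynomial in $|A|$, $|B|$ and $|S|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that an isomorphism $M\to\CL(A',B',R')$ is given by maps $\gamma',\mu'$ as in Theorem~\ref{th:basic}. The condition on extents in Definition~\ref{def:real} says that
\begin{equation}\label{eq:real}
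\gamma'(b)\leq p\iff\gamma(b)\leq p\qquad(b\in B'\cap B,\ p\in P),
\end{equation}
and the condition on intents is dual.

(i) The maps $\gamma^*,\mu^*$ satisfy the hypotheses of Theorem~\ref{th:basic}, which gives the isomorphism. They satisfy~\eqref{eq:real} and its dual by the definition of $B_0$ and $A_0$.

(ii) Let $b\in B'\cap B$. Since $P$ is meet-dense in $M$, \eqref{eq:real} gives $\gamma'(b)=\gamma^*(b)$. Then \eqref{eq:real} becomes~\eqref{eq:keep}, so $b\in B_0$. It follows that $\gamma^*(B_0)\cup\gamma'(B'\setminus B)$ contains the join-dense set $\gamma'(B')$, whence $|B'\setminus B|\geq|N|$. Attributes are dual. Finally, $R'$ and $R^*$ agree on the stated pairs because the maps defining them agree there.

(iii) If $\gamma(b)\in P$, then $\gamma^*(b)=\gamma(b)$ and~\eqref{eq:keep} holds. For $a\in A_0$, the dual of~\eqref{eq:keep} with $p=\gamma(b)$ says that $aR^*b$ if and only if $aRb$. The case $\mu(a)\in P$ is dual.

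(iv) Compute the sets $G$ and $H$ of Lemma~\ref{lem:dense}. They have at most $(|S|+1)|B|$ and $(|S|+1)|A|$ elements. Represent the elements of $M$ as concepts of $(H,G,\geq)$, so that comparisons, joins and meets take polynomial time.

For $b\in B$ let $H_b=\{h\in H\mid\gamma(b)\leq h\}$. Each $p\in P$ is the meet of the same subset of $H$ in $L$ and in $M$. Therefore $\gamma^*(b)$ is the meet of $H_b$ in $M$, and it suffices to test~\eqref{eq:keep} for $p\in H$. This gives $\gamma^*$ and $B_0$. The set $\mathcal J(M)$ consists of those $g\in G$ that are not the join in $M$ of the smaller elements of $G$. This gives $N$. The dual computation gives $\mu^*$, $A_0$ and $N'$, and then $R^*$ is obtained by comparisons in $M$.\qed
\end{proof}

\begin{example}\label{ex:cube}
Take the contranominal scale on $\{1,2,3\}$ and $S=\{\{1\},\{1,2\}\}$. Let $a$ be the attribute with extent $\{1,2\}$. Then $\gamma^*(1)=\{1,3\}$ and $\mu^*(a)=\{2\}$. All objects and attributes are kept, none is inserted, and $R^*=R\setminus\{(a,1)\}$. By contrast, the one-concept procedure of~\cite{AMR} deletes the object $1$ if it starts with $\{1\}$, and the attribute $a$ if it starts with $\{1,2\}$.\qed
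\end{example}

The algorithms of~\cite{AMR} only delete and insert objects and attributes. The next result shows that, under this restriction, a closest context is hard to find.

\begin{proposition}\label{prop:np}
Given a finite context, a list $S$ of concepts and an integer $t$, it is NP-hard to decide whether $P$ has a realization $(A',B',R')$ such that $R'$ agrees with $R$ on $(A'\cap A)\times(B'\cap B)$ and $|A\triangle A'|+|B\triangle B'|\leq t$.
\end{proposition}
\begin{proof}
We reduce from the NP-complete problem Set Splitting~\cite{GJ}. Given a nonempty family $\mathcal F$ of finite sets, each with at least two elements, it asks for a 2-colouring of the elements under which no member of $\mathcal F$ is monochromatic.

For $v\in E\in\mathcal F$, take objects $b_{v,E},\beta_E$ and attributes $a_{v,E},\alpha_E$. Let $R$ consist of all pairs of the forms
\[
(\alpha_E,b_{v,E}),\qquad(a_{v,E},\beta_E),\qquad(a_{v,E},b_{v,F}),
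\]
and put $t=\sum_{E}|E|$. The attributes shared by two different objects form the empty set, a singleton, or a set $\{a_{v,E}\mid E\ni v\}$. So there are $O(t)$ concepts, and they can be listed in polynomial time. Since $|E|\geq2$, they include
\[
X_E=(\{b_{v,E}\mid v\in E\},\{\alpha_E\}),\qquad Y_E=(\{\beta_E\},\{a_{v,E}\mid v\in E\}).
\]
Choose $S$ so that $P$ consists of these concepts, the top and the bottom. Then $M=P$, and the $X_E$ and $Y_E$ are both its atoms and its coatoms. We have $A_0=A$, $B_0=B$ and
\[
\gamma^*(b_{v,E})=\mu^*(\alpha_E)=X_E,\qquad\gamma^*(\beta_E)=\mu^*(a_{v,E})=Y_E.
\]
Thus $R$ and $R^*$ differ exactly at the pairs $(a_{v,E},b_{v,F})$.

By Theorem~\ref{th:main}(ii), a realization that agrees with $R$ must delete, for each $v$, all the $a_{v,E}$ or all the $b_{v,E}$. This already costs $t$. Within the budget it therefore makes exactly one of these two choices for each $v$, and no other change. These choices form a 2-colouring. The resulting context is a realization if and only if the images of $\gamma^*$ and $\mu^*$ remain dense, that is, if and only if for every $E$ some $b_{v,E}$ and some $a_{v',E}$ are kept. This says that no $E$ is monochromatic.\qed
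\end{proof}

\subsection{The number of new objects}

Let $\nu(n,k)$ be the largest value of $|N|$ over all contexts with $n$ objects and all sets of at most $k$ concepts. By duality, the same function counts the new attributes for contexts with $n$ attributes. We take $B=\{1,\dots,n\}$.

The first lemma turns the problem into one about families of sets. It represents concepts by minimal generators, a device used for counting concepts by Albano and Chornomaz~\cite{AC}.

\begin{lemma}\label{lem:keys}
There are disjoint families $\mathcal S,\mathcal T\subseteq2^B$, with $|\mathcal S|=|S|$ and $|\mathcal T|=|N|$, such that every $T\in\mathcal T$ has at least two elements and contains an element $b_T$ for which
\begin{equation}\label{eq:wit}
b_T\in X\subsetneq T\ \Longrightarrow\ X\in\mathcal S.
\end{equation}
\end{lemma}
\begin{proof}
Give $X\subseteq B$ the weight $\sum_{i\in X}2^i$. The \emph{key} of $x\in L$ is the set $X$ of least weight with $\bigvee\gamma(X)=x$. Every subset $Y$ of a key $X$ is a key. Indeed, if a lighter set $Y'$ had the same join as $Y$, then $(X\setminus Y)\cup Y'$ would be lighter than $X$ and have the same join.

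Let $\mathcal S$ and $\mathcal T$ consist of the keys of the elements of $S$ and $N$. They are disjoint because $N\subseteq\mathcal J(M)\subseteq P$. Let $x\in N$ have key $T$, and let $y$ be the join in $L$ of $\{p\in P\mid p<x\}$. If $y=x$, then $x$ is also the join of this set in $M$, contrary to $x\in\mathcal J(M)$. So $y<x$, and some $b_T\in T$ has $\gamma(b_T)\not\leq y$.

If $b_T\in X\subsetneq T$, then $X$ is the key of a concept $z<x$ with $z\not\leq y$, so $z\in S$. Finally, $T=\{b\}$ would give $x=\gamma(b)=\gamma^*(b)$ with $b\in B_0$, contrary to $x\in N$.\qed
\end{proof}

The lower bounds all come from one family of examples.

\begin{lemma}\label{lem:lower}
Let $1\leq q\leq n$ and $1\leq r\leq n-2$. In the contranominal scale on $B$, remove the family $S_{q,r}$ of all sets of size at most $r$ that meet $\{1,\dots,q\}$. Then $N$ contains every set of size $r+1$ that meets $\{1,\dots,q\}$.
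\end{lemma}
\begin{proof}
Let $T$ be such a set, and let $i\in T$ with $i\leq q$. All sets of size $n-1$ belong to $P$. Every member of $P$ strictly below $T$ lies below $B\setminus\{i\}$, but $T$ does not. Hence $T\in\mathcal J(M)$. Suppose that $T=\gamma^*(b)$ with $b\in B_0$, and choose $j\in T\setminus\{b\}$. Then $p=B\setminus\{j\}$ violates~\eqref{eq:keep}.\qed
\end{proof}

For $1\leq r\leq n-1$, put
\[
s_r=\sum_{i=0}^{r-1}\binom{n-1}{i},\qquad\theta_r=\frac{1}{s_r}\binom{n-1}{r}.
\]
The sequence $\theta_r$ is decreasing, because $1/\theta_r=\sum_{j=1}^{r}\prod_{i=0}^{j-1}\frac{r-i}{n-r+i}$. The same formula gives $n/(2r)\leq\theta_r\leq n/r$ for $r\leq n/4$. In that range, part (b) below says that $\nu(n,k)$ has order $kn/r$.

\begin{theorem}\label{th:size}
Let $n\geq3$ and $k\geq1$.
\begin{enumerate}
\item[(a)] If $k\leq n$, then $\nu(n,k)=kn-\binom{k+1}{2}$.
\item[(b)] If $1\leq r\leq n/2$ and $s_r\leq k<s_{r+1}$, then $\frac14k\theta_r\leq\nu(n,k)\leq9k\theta_r$.
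\item[(c)] If $k\geq s_{\lfloor n/2\rfloor}$, then $\frac12\binom{n}{\lfloor n/2\rfloor}\leq\nu(n,k)\leq7\binom{n}{\lfloor n/2\rfloor}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bounds, take $\mathcal S$ and $\mathcal T$ from Lemma~\ref{lem:keys}.

\emph{Part (a).} Let $\mathcal S$ have $e$ members of size at least two, and hence at most $k-e$ singletons. By~\eqref{eq:wit}, a two-element member of $\mathcal T$ contains one of these singletons. A larger member $T$ is the union of two different sets $T\setminus\{i\}$ with $i\neq b_T$, and both are among those $e$ members. Hence
\[
|\mathcal T|\leq\binom n2-\binom{n-k+e}{2}+\binom e2\leq\binom n2-\binom{n-k}{2}=kn-\binom{k+1}{2}.
\]
By Lemma~\ref{lem:lower}, the family $S_{k,1}$ attains this value.

\emph{Upper bounds in (b) and (c).} Fix $X\subseteq B$ of size $u\geq1$, and consider the family $\{T\in\mathcal T\mid b_T\in X\subsetneq T\}$. It is empty unless $X\in\mathcal S$. It is an antichain, since two members $T\subsetneq T'$ would give $b_{T'}\in T\subsetneq T'$ and so $T\in\mathcal S$. Apply the LYM inequality to the sets $T\setminus X\subseteq B\setminus X$, and sum over all $X$ of size $u$. A set $T\in\mathcal T$ of size $t>u$ occurs $\binom{t-1}{u-1}$ times, and
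\[
\binom{t-1}{u-1}\Big/\binom{n-u}{t-u}=\binom{n-1}{u-1}\Big/\binom{n-1}{t-1}.
\]
If $k_u$ is the number of members of $\mathcal S$ of size $u$, we obtain
\begin{equation}\label{eq:lym}
\sum_{T\in\mathcal T,\ |T|>u}\binom{n-1}{u-1}\Big/\binom{n-1}{|T|-1}\leq k_u.
\end{equation}
Summing~\eqref{eq:lym} over $u$ gives the first inequality below, and using $k_u\leq\binom nu$ gives the second:
\begin{equation}\label{eq:two}
\sum_{T\in\mathcal T}\frac1{\theta_{|T|-1}}\leq k,\qquad
\sum_{T\in\mathcal T,\ |T|>u}\binom{n-1}{|T|-1}^{-1}\leq\frac nu.
\end{equation}

Let $1\leq r\leq n/2$ and $u=\lceil r/2\rceil$. By the second inequality, at most $\frac nu\binom{n-1}{r-1}=\frac ru\binom nr\leq2\binom nr$ members of $\mathcal T$ have $u<|T|\leq r$. Since $u\leq(n+1)/3$, we have $\binom{n}{i-1}\leq\frac12\binom ni$ for $1\leq i\leq u$. So at most $2\binom nu\leq2\binom nr$ sets have size at most $u$. Altogether, at most $4\binom nr$ members of $\mathcal T$ have size at most $r$.

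In case (b), $4\binom nr\leq8\binom{n-1}{r}=8s_r\theta_r\leq8k\theta_r$. By the first inequality in~\eqref{eq:two}, at most $k\theta_r$ members have size greater than $r$. In case (c), take $r=\lfloor n/2\rfloor$. By the second inequality with $u=r$, at most $\frac nr\binom nr\leq3\binom nr$ members have size greater than $r$.

\emph{Lower bounds in (b) and (c).} Exactly $s_r$ sets of size at most $r$ contain a given element. Hence $|S_{1,r}|=s_r$ and $|S_{q+1,r}|\leq|S_{q,r}|+s_r\leq2|S_{q,r}|$. For (c), the family $S_{1,r}$ with $r=\lfloor n/2\rfloor$ gives $|N|\geq\binom{n-1}{r}\geq\frac12\binom nr$.

For (b), note that $|S_{n,r}|=s_r+s_{r+1}-1>k$. So there is $q$ with $k/2\leq|S_{q,r}|\leq k$. Let $\pi_u$ be the proportion of the $u$-element sets that meet $\{1,\dots,q\}$; it is nondecreasing in $u$. Since $\binom nu$ increases for $1\leq u\leq r$, Chebyshev's sum inequality gives
\[
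ns_r=\sum_{u=1}^ru\binom nu\geq\frac{r+1}{2}\sum_{u=1}^r\binom nu.
\]
Therefore $|S_{q,r}|\leq 2\pi_{r+1}ns_r/(r+1)$, and Lemma~\ref{lem:lower} yields
\[
|N|\geq\pi_{r+1}\binom{n}{r+1}=\pi_{r+1}\frac{n}{r+1}s_r\theta_r\geq\frac12|S_{q,r}|\,\theta_r\geq\frac14k\theta_r.
\]
\qed
\end{proof}

Part (c) is included to cover the whole range of $k$. No member of $\mathcal T$ is the union of two others, so its order of magnitude also follows from Kleitman's theorem on union-free families~\cite{Kl}.

\section{Impact of the least local congruence}\label{sec:lc}

From now on all contexts are finite. Let $\delta\supseteq\rho_D$ be a local congruence on $L$. Theorem~\ref{th:main}, applied to the reduced context with $S=L_D\setminus P_\delta$, gives the closest realization of $P_\delta\cong L/\delta$. The bounds obtained so far depend on $|S|$. We now show that, for $\delta=\delta_D$, they cannot be replaced by bounds polynomial in the size of the context. For the running time, this assumes $\mathrm P\neq\mathrm{PSPACE}$.

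If only one attribute $\alpha$ is deleted, each class of $\rho_D$ is a convex subset of $L$ contained in a chain $\{\hat x\wedge\mu(\alpha),\hat x\}$. Then $\delta_D=\rho_D$ and $S$ is empty. The first nontrivial case is therefore that of two deleted attributes.

\subsection{Deleting two attributes}

Take a context with attribute set $D$ and concept lattice $\Lambda$, and two subsets $\mathcal W,\mathcal U\subseteq\Lambda$. Let $W$ be the set of joins of subsets of $\mathcal W$, and $U$ the set of joins of subsets of $\mathcal W\cup\mathcal U$. The empty join is allowed. Call a partition of $\Lambda$ into intervals \emph{admissible} if every block that meets $U$ has its least element in $W$.

Extend the context by two attributes $\alpha,\beta$, which no existing object has, and by the following objects:
\begin{itemize}
\item for each $w\in\mathcal W$, one with attribute set $\inte(w)\cup\{\alpha,\beta\}$;
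\item for each $u\in\mathcal U$, two with attribute sets $\inte(u)\cup\{\alpha\}$ and $\inte(u)\cup\{\beta\}$.
\end{itemize}
Let $(A,B,R)$ be the result, with lattice $L$. The lattices $L_D$ and $\Lambda$ have the same intents, and we identify them.

\begin{lemma}\label{lem:two}
The local congruences on $L$ that contain $\rho_D$ are exactly the preimages under $c$ of the admissible partitions of $\Lambda$.
\end{lemma}
\begin{proof}
For $z\in L$, the concept $c(z)$ is the join of the $c(\gamma(b))$ with $b\in\ext(z)$. Consequently, if $z\leq\mu(\alpha)$ or $z\leq\mu(\beta)$ then $c(z)\in U$, and if both hold then $c(z)\in W$. For the same reason, for $u\in U$ and $w\in W$,
\[
c(\hat u\wedge\mu(\alpha))=c(\hat u\wedge\mu(\beta))=u,\qquad c(\hat w\wedge\mu(\alpha)\wedge\mu(\beta))=w.
\]

A class of a local congruence containing $\rho_D$ is a union of fibres of $c$, so it has the form $[z,\hat t\,]$. Its image is $[c(z),t]$, because $c(z)\leq x\leq t$ implies $z\leq\hat x\leq\hat t$. If the image contains $u\in U$, then the class contains $\hat u\wedge\mu(\alpha)$ and $\hat u\wedge\mu(\beta)$. Hence $z\leq\mu(\alpha)\wedge\mu(\beta)$ and $c(z)\in W$. So the images of the classes form an admissible partition.

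Conversely, let $[w,t]$ be a block of an admissible partition. Every $z$ with $c(z)=x$ is the meet of $\hat x$ with those of $\mu(\alpha),\mu(\beta)$ that lie above $z$. If $w\in W$, it follows that the preimage of the block is $[\hat w\wedge\mu(\alpha)\wedge\mu(\beta),\hat t\,]$. If $w\notin W$, the block misses $U$. Then each $x$ in the block has $\hat x$ as its only preimage, and the preimage of the block is $[\hat w,\hat t\,]$.\qed
\end{proof}

The completion of $L/\delta_D$ always has a context with at most $2^{|D|}$ attributes. This trivial bound is nearly attained.

\begin{theorem}\label{th:exp}
For every $\varepsilon>0$ there are a constant $K$ and arbitrarily large contexts $(A,B,R)$, with $|B|\leq K|A|$ and with a subset $D\subseteq A$ satisfying $|A\setminus D|=2$, for which the following holds. The quotient $L/\delta_D$ is a lattice, and every context whose concept lattice is isomorphic to it has at least $2^{(1-\varepsilon)|A|}$ attributes.
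\end{theorem}
\begin{proof}
Let $\Omega$ be a disjoint union of $m$ groups of size $2h$, and let $\omega\notin\Omega$. Let $\Delta$ be the family of subsets of $\Omega$ with at most $h$ elements in each group. Apply the construction above to the contranominal scale on $\Omega\cup\{\omega\}$. Take for $\mathcal W$ the singletons of $\Omega$, and for $\mathcal U$ the sets $Y\cup\{\omega\}$ in which $Y$ is an $(h+1)$-element subset of a group. Then $|A|=2hm+3$, $|B|=4hm+1+2m\binom{2h}{h+1}$, and
\[
W=2^\Omega,\qquad U=W\cup\{X\cup\{\omega\}\mid X\in2^\Omega\setminus\Delta\}.
\]

Let $X\in2^\Omega\setminus\Delta$. In an admissible partition, the least element of the block of $X\cup\{\omega\}$ is a subset of $X$, so this block contains $X$. The pairs $\{X,X\cup\{\omega\}\}$, together with singletons for all other elements, form an admissible partition. It is therefore the finest one, and Lemma~\ref{lem:two} gives
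\[
L/\delta_D\cong\Delta\cup\{X\cup\{\omega\}\mid X\subseteq\Omega\}.
\]
This family has a top and is closed under intersection, so it is a lattice. Each of the $\binom{2h}{h}^m$ maximal members $X$ of $\Delta$ has the unique upper cover $X\cup\{\omega\}$. It is thus meet-irreducible and needs an attribute of its own. Fix $h$ with $\binom{2h}{h}>2^{2h(1-\varepsilon)}$ and take $m$ large.\qed
\end{proof}

\subsection{The complexity of the quotient}

We now encode a quantified Boolean formula $\Phi=Q_1x_1\cdots Q_mx_m\,\psi$, with $m\geq 1$ and $\psi$ in disjunctive normal form. Deciding whether $\Phi$ is true is PSPACE-complete; this is the complement of the usual version with a conjunctive normal form~\cite{GJ}.

Let $V_i=\{x_i,\neg x_i\}$ if $Q_i=\forall$, and $V_i=\{x_i,\neg x_i,d_i\}$ if $Q_i=\exists$, where $d_i$ is a new symbol. Put $V=V_1\cup\dots\cup V_m$. A \emph{term} is either the set of literals of a conjunction of $\psi$ or a singleton $\{d_i\}$. Let $\mathcal F_i$ consist of $\varnothing$, $V_i$ and the singletons of $V_i$.

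A \emph{word} of length $i\leq m$ is a sequence $\sigma=(\sigma_1,\dots,\sigma_i)$ with $\sigma_j\in\mathcal F_j$. A word of length $m$ is \emph{winning} if the union of its entries contains a term. A word $\sigma$ of length $i<m$ is \emph{winning} if its extension $\sigma\{v\}$ is winning for at least two elements $v\in V_{i+1}$. By downward induction on the length, enlarging entries of a winning word leaves it winning.

\begin{lemma}\label{lem:game}
The empty word is winning if and only if $\Phi$ is true.
\end{lemma}
\begin{proof}
By downward induction, every word with an entry $\{d_i\}$ is winning. So a word of length $i-1$ is winning if and only if both of its extensions by $\{x_i\}$ and $\{\neg x_i\}$ are winning, when $Q_i=\forall$, or at least one of them is, when $Q_i=\exists$. A word of length $m$ whose entries are single literals is winning if and only if it satisfies $\psi$.\qed
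\end{proof}

Take further symbols $\tau_1,\dots,\tau_m$, and a symbol $e_T$ for each term $T$. Put $V_{m+1}=\{e_T\mid T\text{ a term}\}$ and $E=V\cup V_{m+1}\cup\{\tau_1,\dots,\tau_m\}$. Call $X\subseteq E$ \emph{closed} if, for all $1\leq i\leq m$ and all terms $T$:
\begin{enumerate}
\item[(C1)] $X\cap V_i\in\mathcal F_i$;
\item[(C2)] if $\tau_i\in X$ and $X$ meets $V_{i+1}$, then $V_i\subseteq X$;
\item[(C3)] if $e_T\in X$, then $T\subseteq X$.
\end{enumerate}
The set $E$ is closed and intersections of closed sets are closed, so the closed sets form a lattice $\Lambda$ under inclusion. Deleting elements of $E\setminus V$ from a closed set leaves it closed.

\begin{lemma}\label{lem:small}
$\Lambda$ is the lattice of extents of a context that can be computed from $\Phi$ in polynomial time.
\end{lemma}
\begin{proof}
We take $E$ as the set of objects and list closed sets to serve as the extents of the attributes. It suffices that, whenever $X$ is closed and $y\notin X$, some listed set contains $X$ and omits $y$.

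For $y\in E\setminus V$, list $E\setminus\{y\}$. For $1\leq i\leq m$, $i\leq j\leq m+1$ and $F\in\mathcal F_i\setminus\{V_i\}$, list the set $Z(i,j,F)$ obtained from $E$ as follows. Replace $V_i$ by $F$, delete $V_{i+1},\dots,V_j$, delete $\tau_j$ if $j\leq m$, and then delete every $e_T$ for which $T$ is not contained in what remains. This set satisfies (C1) and (C3). It satisfies (C2) at each index $l$: it contains $V_l$ if $l<i$ or $l>j$, it misses $V_{l+1}$ if $i\leq l<j$, and it omits $\tau_l$ if $l=j$.

Let $X$ be closed and $y\in V_i\setminus X$ with $i\leq m$. Let $j\geq i$ be least with $\tau_j\notin X$, or $j=m+1$ if there is no such index. Repeated use of (C2) shows that $X$ misses $V_{i+1},\dots,V_j$. Together with (C3), this gives $X\subseteq Z(i,j,X\cap V_i)$, and that set omits $y$.\qed
\end{proof}

Let $\mathcal W=\{\{v\}\mid v\in V\}$, and let $\mathcal U$ consist of all the object concepts of this context. Then $U=\Lambda$, and $W$ is the set of closed subsets of $V$. We identify $p\in W$ with the word of length $m$ whose entries are $p_i=p\cap V_i$.

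\begin{lemma}\label{lem:collapse}
The empty word is winning if and only if $\{\Lambda\}$ is the only admissible partition.
\end{lemma}
\begin{proof}
For a word $\sigma$ of length $i\geq1$, put
\[
I(\sigma)=\{p\in W\mid p_j=\sigma_j\text{ for all }j<i,\text{ and }p_i\supseteq\sigma_i\}.
\]
This is the interval $[\sigma^-,\sigma^+]$, where
\[
\sigma^-=\sigma_1\cup\dots\cup\sigma_i,\qquad\sigma^+=\sigma_1\cup\dots\cup\sigma_{i-1}\cup V_i\cup\dots\cup V_m.
\]
For the empty word put $\sigma^-=\varnothing$, $\sigma^+=V$ and $I(\sigma)=W$. In all cases, $I(\sigma)$ contains every word of length $m$ that begins with $\sigma$.

\emph{Necessity.} Fix an admissible partition. Every closed set $X$ lies in the same block as $X\cap V$, since the least element of its block is a subset of $V$. We show, by downward induction on the length $i$, that $I(\sigma)$ lies in one block whenever $\sigma$ is winning.

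If $i=m$, choose a term $T\subseteq\sigma^-$. The sets $\sigma^-\cup\{e_T\}$ and $\sigma^-\cup\{\tau_m\}$ are closed and lie in the block of $\sigma^-$. So does their join, which contains $\sigma^+$ by (C2). By convexity, this block contains $I(\sigma)$.

If $i<m$, let $\sigma\{v\}$ and $\sigma\{v'\}$ be winning, with $v\neq v'$. Their intervals have the same top $Y=\sigma^-\cup V_{i+1}\cup\dots\cup V_m$, so they lie in a common block. That block contains the meet $\sigma^-$ of their least elements. If $i=0$, then $Y=\sigma^+$. If $i\geq1$, the block also contains the closed set $\sigma^-\cup\{\tau_i\}$, whose join with $Y$ contains $\sigma^+$ by (C2). In both cases the block contains $I(\sigma)$.

Hence, if the empty word is winning, one block contains $W$. It then contains every closed set.

\emph{Sufficiency.} Suppose that the empty word is not winning. We construct an admissible partition with more than one block.

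Consider the intervals $I(\sigma)$ with $\sigma$ winning. Those that are maximal under inclusion are pairwise disjoint. To see this, let $I(\sigma)$ meet $I(\sigma')$. If $\sigma$ is shorter than $\sigma'$, then $I(\sigma')\subseteq I(\sigma)$, because the entries that determine membership in $I(\sigma)$ are constant on $I(\sigma')$. If the lengths are equal, then $\sigma=\pi F$ and $\sigma'=\pi F'$ for a common word $\pi$. When $F$ and $F'$ are comparable, the intervals are nested. Otherwise $F$ and $F'$ are different singletons, so $\pi$ is winning and $I(\pi)$ contains both intervals.

Partition $W$ into \emph{cells}: these maximal intervals, and singletons for the elements that they do not cover. Write each maximal interval as $I(\sigma)$ with $\sigma$ winning and as short as possible. Then $\sigma$ is nonempty and its last entry is nonempty. Indeed, if $\sigma=\pi\varnothing$, then every $\pi\{v\}$ is winning, so $\pi$ is a shorter winning word with $I(\pi)\supseteq I(\sigma)$. In particular $\{\varnothing\}$ is a cell, and there is more than one cell.

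For a cell $[w,t]$, put
\[
Z=t\cup\{y\in E\setminus V\mid p\cup\{y\}\text{ is closed for some }p\in[w,t]\}.
\]
We claim that $Z$ is closed. Conditions (C1) and (C3) are immediate. For (C2), suppose that $\tau_l\in Z$ and that $Z$ meets $V_{l+1}$. Choose $p$ in the cell with $p\cup\{\tau_l\}$ closed. There are two cases.
\begin{enumerate}
\item The cell is an uncovered singleton $\{p\}$. Then $p$ is not winning, so it contains no term and $Z$ misses $V_{m+1}$. Thus $l<m$ and $p$ meets $V_{l+1}$. Since $p\cup\{\tau_l\}$ is closed, $V_l\subseteq p$.
\item The cell is $I(\sigma)$, where $\sigma$ has length $i$ and $\sigma_i\neq\varnothing$. If $l\geq i$, then $V_l\subseteq t$. If $l<i$, then $p$ meets $V_{l+1}$: for $l+1<i$ because $p_{l+1}=t_{l+1}$, and for $l+1=i$ because $p_i\supseteq\sigma_i$. So again $V_l\subseteq p$.
\end{enumerate}
This proves the claim.

If $X$ is closed and $y\in X\setminus V$, then $(X\cap V)\cup\{y\}$ is closed. Hence the closed sets $X$ with $X\cap V\in[w,t]$ form exactly the interval $[w,Z]$ of $\Lambda$. These intervals, one for each cell, are the required partition.\qed
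\end{proof}

\begin{theorem}\label{th:pspace}
Given a finite context $(A,B,R)$ and $D\subseteq A$, it is PSPACE-complete to decide whether $L/\delta_D$ has only one element. This remains true under the restriction $|A\setminus D|=2$.
\end{theorem}
\begin{proof}
Apply the two-attribute construction to the context of Lemma~\ref{lem:small}, with $\mathcal W$ and $\mathcal U$ as above. This takes polynomial time. By Lemmas~\ref{lem:two}, \ref{lem:game} and~\ref{lem:collapse}, the relation $\delta_D$ has one class if and only if $\Phi$ is true. This proves hardness.

For membership in PSPACE, define the \emph{derivable} intervals of $L$ inductively. Each interval $[z,\widehat{c(z)}]$ is derivable. If two derivable intervals meet, the least interval containing both is derivable. Every derivable interval lies in a class of $\delta_D$. The maximal derivable intervals cover $L$, are pairwise disjoint, and define a local congruence containing $\rho_D$. They are therefore the classes of $\delta_D$, and we must test whether $L$ itself is derivable.

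An interval is derivable if and only if it has the first form or is the least interval containing two strictly smaller derivable intervals that meet. We test this recursively, running through all pairs of intervals and storing each interval by its endpoints. The number $|\ext(v)|-|\ext(u)|$ attached to $[u,v]$ decreases at each recursive call. So the depth is at most $|B|$, and polynomial space suffices.\qed
\end{proof}

\begin{corollary}
Unless $\mathrm P=\mathrm{PSPACE}$, no algorithm computes the realization of $P_{\delta_D}$ given by Theorem~\ref{th:main} from $(A,B,R)$ and $D$ in time polynomial in the combined size of its input and output, even when $|A\setminus D|=2$.
\end{corollary}
\begin{proof}
If the quotient has one element, then $N=N'=\varnothing$, so the output is no larger than the input. Run the algorithm for the time allowed in that case. The quotient has one element if and only if the algorithm has stopped and $R^*=A^*\times B^*$. This decides the problem of Theorem~\ref{th:pspace} in polynomial time.\qed
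\end{proof}

\section{Conclusions and future work}\label{sec:con}

The one-concept theorem of~\cite{AMR} extends to every set of concepts of every context. Among all realizations of the remaining poset, one minimizes deletions and insertions at the same time. For finite contexts it can be computed in polynomial time from a list of the removed concepts, and its worst-case number of insertions is now known up to a constant factor. The least local congruence behaves differently because it specifies the removed concepts implicitly. It has no effect when one attribute is deleted, while two deleted attributes already allow an exponential growth of the context and make triviality of the quotient PSPACE-complete.

Two questions are left open. The first is the exact value of $\nu(n,k)$ for $k>n$. The second is to find natural classes of contexts, with possibly exponentially many concepts, for which the context of the quotient by $\delta_D$ can be computed in polynomial time.

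\end{document}
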